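# The Simulation Budget for Top-$m$ Subset Selection Using Convex Metamodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the best $m$ out of $t$ simulated designs on an integer grid of fixed dimension $d$. The grid is divided into $l$ known convex partitions, the mean performance is convex on each of them, and the noise is sub-Gaussian with parameter $\sigma^2$. No parametric form or smoothness is assumed. We show that the effective number of designs is
$$N=l\,(1+m/l)^{(d-1)/(d+1)}.$$
Given a lower bound $\varepsilon$ on the gap between the $m$-th and $(m+1)$-th means, a sequential procedure makes the probability of false selection decay at an exponential rate of order at least $\varepsilon^2/(\sigma^2N)$, whatever the value of $t$. This order is optimal in the worst case when the partitions are equal cubes, $m\le t/2$ and the noise is normal. A second procedure needs neither $\varepsilon$ nor $\sigma$. It simulates $O(N\log^6 t)$ designs and has a finite-budget guarantee that loses only logarithmic factors. For $d\ge4$, some power of $\log t$ must be lost when the gap is unknown, already for $l=m=1$. All constants depend only on $d$.

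**Keywords:** Simulation optimization; ranking and selection; subset selection; convexity; lattice polytopes.

## 1. Introduction

Stochastic simulation is often used to compare designs described by a few integer parameters, such as reorder levels, buffer sizes or numbers of servers. Even two or three such parameters can generate more designs than one can afford to simulate. In this paper, the decision maker wants the $m$ best of the $t$ designs, and we ask how much simulation this takes when neighboring designs carry information about each other.

The problem belongs to ranking and selection (R&S). Chen et al. (2008) gave a budget allocation rule for top-$m$ selection without spatial structure, and Glynn and Juneja (2004) introduced the large deviations analysis of such rules. Brantley et al. (2013) and Xiao et al. (2015) used quadratic regression to select the single best design. Gao et al. (2019), whose paper is our starting point, carried this approach to the top $m$ designs. They fit a one-dimensional quadratic on each partition from three *support designs*, and they treat a multi-dimensional grid by cutting it into lines.

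That work leaves two questions. The first is how much of the gain survives when the mean is not quadratic. The second is whether a sequential procedure actually delivers the gain. The rates in this literature are computed for static allocations that depend on the unknown means, and sequential procedures need not attain them (Degenne, 2023; Goldberger, 2026; Li and Wan, 2026).

Convexity is a natural replacement for the quadratic assumption. Zhang et al. (2020) select a single design under convexity in one dimension and under $L^\natural$-convexity in higher dimensions. Cheshire et al. (2021) compare a one-dimensional concave sequence with a known threshold. Without noise, Veselov et al. (2020) minimize convex functions by comparisons at integer points, and Bachoc et al. (2020) approximate level sets of smooth convex functions on a continuous domain.

The closest works are geometric. Har-Peled et al. (2020) classify points against a convex body in two and three dimensions using an exact separation oracle, with $O(t^{1/3}\log t)$ queries on a square grid. Averkov et al. (2016), improving on Aliev et al. (2017), show that $\Theta(m^{(d-1)/(d+1)})$ inequalities are needed in the worst case to cut out $m$ lattice points. Neither result provides a procedure that sees only noisy function values at the designs and does not know the cut-off level. We know of no earlier tight result for top-$m$ selection under convexity in several dimensions.

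We answer both questions for means that are convex on each of $l$ known convex partitions, with $d$ fixed and sub-Gaussian noise. With $N$ as in the abstract, the contributions are the following.

1. A set of $O(N)$ support designs certifies the top-$m$ subset, even when their means are known only to within a small multiple of the gap (Lemma 3).
2. If a lower bound $\varepsilon$ on the gap is given, a sequential procedure attains a rate of order $\varepsilon^2/(\sigma^2N)$ (Theorem 1). No procedure has a better worst-case order for equal cubic partitions, $m\le t/2$ and normal noise (Theorem 2).
3. A parameter-free procedure simulates $O(N\log^6t)$ designs and has a finite-budget guarantee that tolerates small violations of convexity (Theorem 3).
4. For $d\ge4$ and $l=m=1$, the dependence on $t$ cannot be removed when the gap is unknown (Theorem 4).

For a convex mean in the plane, selecting $m$ designs therefore costs, up to logarithms, as much as comparing $m^{1/3}$ unrelated designs.

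Section 2 formulates the problem and finds the order of the optimal rate. Section 3 develops the parameter-free algorithm, Section 4 gives examples, and Section 5 concludes. The proofs are in the Supplement.

## 2. Optimal Subset Selection Strategy for Partitioned Domains

### 2.1 Problem formulation

A finite set $Z\subset\mathbb Z^d$ is *lattice-convex* if $Z=\operatorname{conv}(Z)\cap\mathbb Z^d$. Boxes, with or without convex constraints, are examples. A function is *convex on $Z$* if it extends to a convex function on $\operatorname{conv}Z$; we use the same letter for the extension. Smaller means are better. The notation is as follows.

- $X$: the set of $t$ designs, a disjoint union of known nonempty lattice-convex partitions $X_1,\dots,X_l$;
- $f(x)$: the mean performance of design $x$, with ordered values $f_{(1)}\le\dots\le f_{(t)}$;
- $m$: the size of the subset to be selected, $1\le m<t$;
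- $\Delta(f)=f_{(m+1)}-f_{(m)}$: the gap;
- $S_o$: the set of the $m$ best designs, defined when $\Delta(f)>0$;
- $\mathcal F$: the functions on $X$ that are convex on each partition;
- $\mathcal F_\varepsilon$: the members of $\mathcal F$ with $\Delta(f)\ge\varepsilon$, where $\varepsilon>0$;
- $\gamma=(d-1)/(d+1)$ and $N=l(1+m/l)^\gamma$.

The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences.

Replications are independent, and each output $Y(x)$ satisfies $\mathbb E\,e^{\lambda(Y(x)-f(x))}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. *Normal noise* means $Y(x)\sim\mathcal N(f(x),\sigma^2)$. A procedure with budget $n$ makes at most $n$ replications, chosen sequentially and possibly at random, and returns a set $\hat S$ of $m$ designs. Only designs in $X$ can be simulated. We count replications and make no claim about computing time.

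The probability of false selection is $PFS=P\{\hat S\ne S_o\}$. To cover small gaps and ties, we also use
$$\operatorname{loss}_f(S)=\max_{x\in S}f(x)-\min_{x\in X\setminus S}f(x).$$
Every $m$-element set other than $S_o$ has loss at least $\Delta(f)$.

### 2.2 Support designs

When a set of lattice points has an affine hull of dimension $k$, we identify the lattice points of that hull with $\mathbb Z^k$. Volumes are normalized so that a lattice cell has volume one. The *lattice width* of a compact set $A\subset\mathbb R^k$ is
$$\min_{u\in\mathbb Z^k\setminus\{0\}}\ \max_{x,x'\in A}\langle u,x-x'\rangle .$$
We use three published facts.

- **(F1)** A convex body in $\mathbb R^k$ with no lattice point has lattice width at most $k^{5/2}$ (the flatness theorem; see Barvinok, 2002).
- **(F2)** For $1\le k\le d$, a $k$-dimensional polytope $P$ with vertices in $\mathbb Z^k$ has at most $C(\operatorname{vol}P)^{(k-1)/(k+1)}$ faces of each dimension (Andrews, 1963, for vertices; Bárány and Larman, 1998, for all faces).
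- **(F3)** For $d\ge2$ and $r\ge C$, the convex hull of the lattice points in the ball of radius $r$ about the origin has at least $cr^{d\gamma}$ vertices (Bárány and Larman, 1998).

Put $\rho=1/(1200d^2)$ and $W=1200d^6$. A set is *wide* if its lattice width exceeds $W$. A set of lattice points that is not wide lies on at most $W+1$ parallel hyperplanes, which cut it into *slices* of lower dimension. Let $B(a,r)$ denote a closed ball.

**Lemma 1.** *Let $P\subset\mathbb R^k$ be a wide lattice polytope, $1\le k\le d$. There are affine coordinates in which $B(0,1)\subset P\subset B(0,d)$ and every ball of radius $\rho$ contains a lattice point. Moreover, $\operatorname{vol}P\le2|P\cap\mathbb Z^k|$, and $P$ has at most $C|P\cap\mathbb Z^k|^\gamma$ vertices and facets.*

Upper bounds on a convex function pass from the vertices of a polytope to all its points. Lower bounds are harder, because they require extrapolation, which amplifies errors. The next lemma shows that a bounded number of designs keeps this amplification bounded.

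**Lemma 2.** *Let $g$ be convex on a nonempty lattice-convex set $Z$, and let $\eta>0$. There is a set $Q\subset Z$ with $|Q|\le C$ such that every $f$ that is convex on $Z$ and has $|f-g|\le\eta$ on $Q$ satisfies*
$$\min_Z f\ge\min_Zg-400d\eta .$$

These two lemmas give support designs for the whole problem. The table $y$ of estimated means in the next statement need not be convex.

**Lemma 3.** *There is an integer $N_1\le CN$ with the following property. For every $y:X\to\mathbb R$ and $\eta>0$, there are sets $Q(y),S(y)\subset X$ with $|Q(y)|\le N_1$ and $|S(y)|=m$ such that*
$$f\in\mathcal F\ \text{ and }\ |f-y|\le\eta\ \text{ on }Q(y)\quad\Longrightarrow\quad\operatorname{loss}_f(S(y))\le802d\eta .$$

The set $Q(y)$ takes the place of the three support designs per partition in the quadratic model. Since $\mathcal F$ is a polyhedral cone, the implication can be checked by linear programming. We take the first valid pair in a fixed list of all pairs.

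### 2.3 Asymptotically optimal order of the convergence rate

The support designs depend on the unknown means. The following support voting (SV) algorithm repeatedly checks the support designs of its current table. A *reading* is the average of $r$ new replications of one design.

**SV Algorithm** (input $\varepsilon$ and a large budget $n$)

**INITIALIZE:** Set $\eta=\varepsilon/(1000d)$, $r=\lfloor\sqrt n\rfloor$ and $J=\lfloor(n-tr)/(N_1r)\rfloor$. Take one reading $y(x)$ of every design.

**LOOP:** Repeat the next two steps $J$ times.

**SIMULATE:** Take a new reading $y'(x)$ of every $x\in Q(y)$.

**UPDATE:** If $|y'-y|\le2\eta/3$ on $Q(y)$, cast a vote for $S(y)$. Otherwise choose one $x$ where this fails and set $y(x)\leftarrow y'(x)$.

**END OF LOOP.** Return an $m$-element set with the most votes.

**Theorem 1.** *For every partitioned domain as in Section 2.1 and every $\varepsilon>0$, the SV algorithm with input $\varepsilon$ satisfies*
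$$\liminf_{n\to\infty}\,-\frac1n\log\sup_{f\in\mathcal F_\varepsilon}PFS\ \ge\ \frac{c\,\varepsilon^2}{\sigma^2N}.$$

The converse uses a standard change of measure (see Kaufmann et al., 2016) in the following form.

**Lemma 4.** *Assume normal noise. Let $K\ge2$, and let $f_1,\dots,f_K$ have distinct top-$m$ sets and gaps $\Delta(f_j)\ge\varepsilon_j>0$. Suppose that some function $f_0$ and some number $b$ satisfy*
$$\sum_{j=1}^K\frac{(f_j(x)-f_0(x))^2}{\varepsilon_j^2}\le b\qquad\text{for all }x\in X.$$
*Then for every procedure with budget $n$ there is a $j$ such that, under $f_j$,*
$$PFS\ge\tfrac14\exp\{-2bn\varepsilon_j^2/(\sigma^2K)\}.$$

**Theorem 2.** *Suppose that the partitions are translates of $\{0,\dots,s-1\}^d$, that $m\le t/2$, and that the noise is normal. For every $\varepsilon>0$, every procedure with budget $n$ has*
$$\sup_{f\in\mathcal F_\varepsilon}PFS\ \ge\ \frac14\exp\Big\{-\frac{Cn\varepsilon^2}{\sigma^2N}\Big\}.$$
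*If the procedure never simulates more than $cN$ distinct designs, this supremum is at least $1/4$ for every $n$ and $\sigma$.*

On these domains, the best worst-case rate over all sequential procedures is therefore $\Theta(\varepsilon^2/(\sigma^2N))$, uniformly in $t$, $l$ and $m$.

## 3. Sequential Budget Allocation Algorithm for an Unknown Gap

The SV algorithm needs $\varepsilon$, and it starts by simulating every design. This section removes both requirements. A design is now read only once, when it is first needed, and its reading $y(x)$ is stored.

In Lemmas 5 and 6, $f\in\mathcal F$ and $\eta$ is any number such that $|y-f|\le\eta$ at the designs that are read. The algorithms do not use $\eta$, and the bounds on their numbers of readings hold for arbitrary $y$. Put $\kappa=81d^2$.

### 3.1 Testing a set of designs

**Lemma 5.** *There is a deterministic routine $\mathrm{MIN}$ that, given a nonempty lattice-convex set $Z$ inside one partition, reads at most $C\log(2t)$ designs of $Z$ and returns one of them, $z$, such that $f\ge y(z)-\kappa\eta$ on $Z$.*

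The routine combines cuts in the style of Nemirovski and Yudin (1983) with the slicing of Lenstra (1983). Veselov et al. (2020) treat the corresponding problem with exact comparisons.

Fix a threshold $\tau$. Call a design *low* if $f(x)\le\tau+\eta$ and *high* if $f(x)>\tau-\kappa\eta$. A design can be both. To *test* $Z$, compute $z=\mathrm{MIN}(Z)$. If $y(z)\le\tau$, the test passes and $z$ is low. Otherwise it fails and all of $Z$ is high.

For a linear functional $u$, the routine $\mathrm{EXT}(Z,u)$ first tests $Z$ and returns nothing if that test fails. Otherwise it bisects over the values of $u$ on $Z$. This finds a value $a$ such that $Z\cap\{u\ge a\}$ passes, while $Z\cap\{u>a\}$ is empty or fails. The routine returns the low design $z$ from the test of $Z\cap\{u\ge a\}$. Every $x\in Z$ with $u(x)>u(z)$ is then high. The search takes at most $C\log(2t)$ tests and does not need their outcomes to be monotone in $a$.

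### 3.2 Finding the designs below a threshold

A *cell* is a pair $(Z,P)$, where $Z$ is a lattice-convex subset of one partition and $P$ is a polytope whose vertices are low designs of $Z$.

**Routine $\mathrm{LEVEL}(\tau)$**

**INITIALIZE:** Apply the following steps to each partition $Z$, with $k=\dim Z$.

1. Test $Z$. Discard it if the test fails. Otherwise let $z_0$ be the low design found. If $k=0$, record the cell $(Z,\{z_0\})$ and skip steps 2 and 3.
2. For $i=1,\dots,k$, choose a nonzero linear functional $u_i$ that is constant on $z_0,\dots,z_{i-1}$, and call $\mathrm{EXT}(Z,\pm u_i)$. Among $z_0$ and the returned designs, let $z_i$ maximize $h_i=|u_i(z_i-z_0)|$. Discard from $Z$ all $x$ with $|u_i(x-z_0)|>h_i$. If $h_i=0$, the dimension has dropped; restart at step 1 with the remaining set.
3. If $P=\operatorname{conv}\{z_0,\dots,z_k\}$ is wide, record the cell $(Z,P)$. Otherwise slice $Z$ along an integer direction in which $P$ has width at most $W$, and restart at step 1 on each nonempty slice.

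**LOOP:** Let $L$ be the set of lattice points in the polytopes of all cells. If $|L|\ge m$, return $L$ and report *full*.

**UPDATE:** In each cell of positive dimension, call $\mathrm{EXT}(Z,u)$ for every outer facet normal $u$ of $P$. Let $P'$ be the convex hull of $P$ and the returned designs. Discard from $Z$ every $x$ with $u(x)>\max_{P'}u$ for one of these normals. Set $P\leftarrow P'$. If no polytope in any cell has changed, return $L$ and report *short*.

**END OF LOOP.**

All cells and facets are processed in parallel. A *stage* consists of one test from every search in progress. The threshold affects the run only through the outcomes of the tests.

**Lemma 6.** *$\mathrm{LEVEL}(\tau)$ stops after at most $C\log(2m)\log(2t)$ stages, each with at most $CN$ tests. All designs in the returned set $L$ are low. If the report is short, then $|L|<m$ and all designs outside $L$ are high.*

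The initial simplex follows an idea of Betke and Henk (1993), and pushing facets outward is the convex hull method of Lassez and Lassez (1992). The main point of Lemma 6 is that pushing all facets at once ends after $O(\log 2m)$ rounds, even when the tests are inexact. We derive this from Minkowski's inequality for mixed volumes.

### 3.3 Determining the threshold

Bisection over real thresholds would make the cost depend on the range of $f$. The hull growing (HG) algorithm avoids this by the parametric search of Megiddo (1983). For a sufficiently large $C$, let
$$D=\big\lceil CN\log^2(2m)\log^4(2t)\big\rceil .$$

**HG Algorithm** (input $n\ge D$)

**INITIALIZE:** Use $\lfloor n/D\rfloor$ replications per reading. Set $\tau_-=-\infty$ and $\tau_+=+\infty$. Start a *master run* of $\mathrm{LEVEL}$ with the threshold left unspecified.

**LOOP:** Perform the next two steps for each stage of the master run.

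**SIMULATE:** Compute $\mathrm{MIN}(Z)$ for all sets tested in this stage. Let $V$ be the set of readings at the returned designs.

**UPDATE:** While $V\cap(\tau_-,\tau_+)$ is nonempty, choose a median element $\tau$ of it and run $\mathrm{LEVEL}(\tau)$ to completion. Set $\tau_-\leftarrow\tau$ if the report is short and $\tau_+\leftarrow\tau$ if it is full. Afterwards, resume the master run, passing exactly the tests whose reading is at most $\tau_-$.

**END OF LOOP.** Let $L_-$ and $L_+$ be the outputs of the master run and of $\mathrm{LEVEL}(\tau_+)$. Return any $m$-element set $\hat S$ with $L_-\subset\hat S\subset L_-\cup L_+$.

**Theorem 3.** *On every partitioned domain as in Section 2.1, and for every $n\ge D$, the HG algorithm simulates at most $D$ designs and uses at most $n$ replications. Suppose that $\max_X|f-g|\le\zeta$ for some $g\in\mathcal F$. Then, for all $\varepsilon>0$,*
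$$P\{\operatorname{loss}_f(\hat S)\ge\varepsilon+84d^2\zeta\}\le2D\exp\Big\{-\frac{cn\varepsilon^2}{\sigma^2D}\Big\}.$$
*In particular, $PFS\le2D\exp\{-cn\Delta(f)^2/(\sigma^2D)\}$ for every $f\in\mathcal F$ with a positive gap.*

Let $n^*$ be the least budget with which some procedure has $PFS\le\delta$ throughout $\mathcal F_\varepsilon$. Under the assumptions of Theorem 2, and for $\delta\le1/8$, Theorems 2 and 3 give
$$cN\Big(1+\frac{\sigma^2}{\varepsilon^2}\log\frac1\delta\Big)\ \le\ n^*\ \le\ CD\Big(1+\frac{\sigma^2}{\varepsilon^2}\log\frac D\delta\Big).\tag{1}$$

One might hope for a single procedure with a rate of order $\Delta(f)^2/(\sigma^2N)$ at every $f$. In general there is none.

**Theorem 4.** *Let $d\ge4$, $l=m=1$ and $X=\{0,\dots,s-1\}^d$ with $s\ge C$, and assume normal noise. For every sequence of procedures, one for each budget $n$, there is an $f\in\mathcal F$ with $\Delta(f)>0$ such that*
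$$\liminf_{n\to\infty}\,-\frac1n\log PFS\ \le\ \frac{C\,\Delta(f)^2}{\sigma^2(\log t)^{(d-3)/(d-1)}}.$$

## 4. Examples

**Example 1 (extreme cases).** If every design is its own partition, then $N$ is of order $t$, as in unstructured R&S. If $d=1$, then $N=l$ for every $m$. Thus a bounded number of support designs per partition, which the quadratic model provides, is already available under convexity.

**Example 2 (one convex mean on a cube).** Cutting the cube into lines, as Gao et al. (2019) do in two dimensions, creates $t^{(d-1)/d}$ partitions, each with its own support designs. Treating the cube as one partition gives $N=(1+m)^\gamma$. This is smaller by a power of $t$ for $d\ge2$, even when $m$ is proportional to $t$. If $t$ is polynomial in $m$ and $\sigma/\varepsilon$ and $\delta$ are fixed, then (1) gives $n^*=m^{\gamma+o(1)}$. For large $m$, the subset is identified with fewer replications than it has members.

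**Example 3 (an approximately quadratic mean).** The lower bound does not depend on means that are far from quadratic. Let $d\ge2$, let $r$ be a positive integer, and let $X$ consist of the lattice points $(x',x_d)$ of $[-r,r]^{d-1}\times[0,r^2]$. For any $M\ge\varepsilon$, put
$$f_0=M(|x'|^2+x_d),\qquad A=\{f_0\le Mr^2\},\qquad m=|A|-1.$$
For each integer vector $v$ with $|v|\le r$, put $f_v=f_0+\varepsilon\mathbf 1\{x'=v\}$.

On $X$, the function $f_v$ is the maximum of $f_0$ and the affine function $f_0-M|x'-v|^2+\varepsilon$, so it is convex. Its top-$m$ set is $A\setminus\{(v,r^2-|v|^2)\}$, with gap at least $\varepsilon$. Since $m$ is of order $r^{d+1}$, the number of choices of $v$ is of order $r^{d-1}$, that is, of order $m^\gamma$. Lemma 4 with $b=1$ limits the worst-case rate to $C\varepsilon^2/(\sigma^2m^\gamma)$, although the mean is within $\varepsilon$ of a known quadratic.

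## 5. Conclusions

In fixed dimension, convexity on known partitions reduces top-$m$ selection from $t$ designs to an effective number $l(1+m/l)^{(d-1)/(d+1)}$. A sequential procedure attains the corresponding rate when a lower bound on the gap is given, and this order is optimal under the assumptions of Theorem 2. Without that lower bound, the loss is at most polylogarithmic in $t$, and for $d\ge4$ some such loss is unavoidable.

The constants are large, and the algorithms are meant to establish the order of the budget; we have not tested them numerically. Partitions on which the mean is concave or saddle-shaped are not covered. The exact power of the logarithm in (1) remains open.

## Supplement

### Proof of Lemma 1

A wide lattice polytope has full dimension. John's ellipsoid theorem gives coordinates in which $B(0,1)\subset P\subset B(0,d)$. The outer ball has lattice width greater than $W$. Every ball of radius $\rho$ therefore has lattice width greater than $\rho W/d=d^3$, and it contains a lattice point by (F1).

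In these coordinates, each Voronoi cell of the lattice has normalized volume one and lies within distance $\rho$ of its lattice point. Since $(1-\rho)P+B(0,\rho)\subset P$, the Voronoi cells of the lattice points of $P$ cover $(1-\rho)P$. Hence
$$|P\cap\mathbb Z^k|\ge(1-\rho)^k\operatorname{vol}P\ge\tfrac12\operatorname{vol}P .$$
The last assertion follows from (F2), because $(k-1)/(k+1)\le\gamma$. ∎

We record two tools for later use. In the coordinates of Lemma 1, any set $A\subset B(0,4d)$ has a *lattice net*. This is a set of at most $C$ lattice points, each within $\rho$ of $A$, such that every point of $A$ is within $2\rho$ of one of them. To obtain it, move each point of a $\rho$-net of $A$ to a nearest lattice point. Comparing support functions gives the following fact.

**(N)** If every point of the sphere of radius $r>2\rho$ about $a$ is within $2\rho$ of a finite set $Q$, then $\operatorname{conv}Q\supset B(a,r-2\rho)$.

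Next, order a lattice-convex set by the lexicographic order of the vectors $(g(x),x)$, where $g$ is convex. Then **every initial segment is lattice-convex**. Indeed, if $x=\sum\lambda_ix_i$ is a convex combination, then $(g(x),x)$ is lexicographically at most $\sum\lambda_i(g(x_i),x_i)$, which is at most the largest $(g(x_i),x_i)$.

### Proof of Lemma 2

We use induction on $k=\dim Z$. For $k=0$, take $Q=Z$. If $Z$ is not wide, take the union of the sets that the induction hypothesis gives for its at most $W+1$ slices.

Let $Z$ be wide, and subtract a constant so that $\min_Zg=g(z_0)=0$. In the order above, let $T$ be the shortest initial segment that is wide in $\mathbb R^k$ and contains $\{x\in Z:g(x)\le8\eta\}$. Put $\tau=\max\{8\eta,\max_Tg\}$. Then $g\le\tau$ on $\operatorname{conv}T$ and $g\ge\tau$ on $Z\setminus T$.

Use the coordinates of Lemma 1 for $\operatorname{conv}T$, and put $a=z_0/2$, so that $|a|\le d/2$. The ball $B(a,1/2)=\frac12z_0+\frac12B(0,1)$ lies in $\operatorname{conv}T$, and $g\le\tau/2$ on it.

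Let $Q_0$ be the intersection of $Z$ with a lattice net of $B(0,4d)$, and suppose that $|f-g|\le\eta$ on $Q_0$. The net points within $2\rho$ of the sphere of radius $1/3$ about $a$ lie in $B(a,1/2)$, and hence in $Q_0$. By (N) and convexity,
$$f\le\tau/2+\eta\quad\text{on }B(a,1/4).\tag{2}$$

*Far designs.* Let $x\in Z$ with $|x-a|\ge6d$. Put $\lambda=3d/|x-a|\le1/2$ and $p=\lambda x+(1-\lambda)a$. Then $2.5d\le|p|\le3.5d$, so some net point $q$ is within $2\rho$ of $p$. We can write $q=\lambda x+(1-\lambda)b$ with $|b-a|\le4\rho$. Thus $q\in\operatorname{conv}Z$, and so $q\in Q_0$. Since $|q|>d$, we have $q\notin T$. By (2),
$$f(q)\ge\tau-\eta\ge\tau/2+\eta\ge f(b).$$
Convexity now gives $f(x)\ge f(q)\ge0$.

*Near designs when $\tau=8\eta$.* Let $|x-a|<6d$, and choose $q\in Q_0$ within $2\rho$ of $a$. Put $\theta=1/(56d)$ and $b=q-\theta(x-q)$. Then $b\in B(a,1/4)$ and $q=(b+\theta x)/(1+\theta)$. Using $f(q)\ge-\eta$ and (2),
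$$\theta f(x)\ge(1+\theta)f(q)-f(b)\ge-(6+\theta)\eta .$$
Hence $f(x)\ge-400d\eta$, and $Q=Q_0$ suffices.

*Near designs when $\tau>8\eta$.* Remove the last point of $T$ to obtain $T'$. This segment still contains $\{x\in Z:g(x)\le8\eta\}$, so it is not wide. Since $T'$ is lattice-convex, the removed point is a vertex of $\operatorname{conv}T$ and is not in the interior of $B(0,1)$. Therefore $T'$ contains a lattice net of the sphere of radius $3/4$ about $0$, and $\operatorname{conv}T'\supset B(0,1/2)$ by (N).

It follows that $B(a,6d)$ has lattice width at most $12dW$. The near designs thus lie on at most $12dW+1$ hyperplanes. Apply the induction hypothesis to each nonempty intersection of $Z$ with one of these hyperplanes, and add the resulting sets to $Q_0$. ∎

### Proof of Lemma 3

We first prove a geometric claim, using the same division into wide and narrow sets as Averkov et al. (2016).

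*Claim.* If $S\subset\mathbb Z^k$ is lattice-convex and $k\le d$, then $S$ lies in the convex hull of at most $C(1+|S|^\gamma)$ of its points. Also, $\mathbb Z^k\setminus S$ is a union of at most $C(1+|S|^\gamma)$ sets $G\cap\mathbb Z^k$ with $G$ convex.

The claim is trivial if $k=0$ or $S$ is empty. If $S$ is wide, take the vertices of $\operatorname{conv}S$ and the open half-spaces beyond its facets, and apply Lemma 1. Otherwise $S$ lies on at most $W+1$ consecutive parallel lattice hyperplanes. Take the two open half-spaces beyond them, and use induction on $k$ inside each hyperplane. This proves the claim.

*Case I: some $g\in\mathcal F$ has $|g-y|\le\eta$ on $X$.* Let $S(y)$ consist of the first $m$ designs in the lexicographic order of $(g(x),x)$. Each $S_h=S(y)\cap X_h$ is lattice-convex, so the claim applies to it.

Put into $Q(y)$ the points of $S_h$ given by the claim. For every convex set $G$ in the claim that meets $X_h$, add the set given by Lemma 2 for $g$ on $G\cap X_h$ with tolerance $2\eta$. By concavity,
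$$|Q(y)|\le C\sum_{h=1}^l(1+|S_h|^\gamma)\le C(l+l^{1-\gamma}m^\gamma)\le CN .$$
If $f\in\mathcal F$ and $|f-y|\le\eta$ on $Q(y)$, then $|f-g|\le2\eta$ there. Hence $f\le g_{(m)}+2\eta$ on $S(y)$, and $f\ge g_{(m)}-800d\eta$ outside $S(y)$. The loss is at most $802d\eta$.

*Case II: there is no such $g$.* On each partition, let $\check y$ be the lower convex envelope of $y$. If $y-\check y\le2\eta$ everywhere, then $g=\check y+\eta$ would put us in Case I. So some design $x$ has $y(x)>\check y(x)+2\eta$.

By Carathéodory's theorem, there is a convex combination $x=\sum\lambda_ix_i$ of at most $d+2$ designs of the same partition with $y(x)>\sum\lambda_iy(x_i)+2\eta$. No $f\in\mathcal F$ is within $\eta$ of $y$ at $x$ and at all the $x_i$. Take these designs as $Q(y)$. The implication then holds for any $S(y)$. ∎

### Proof of Theorem 1

The algorithm uses at most $tr+JN_1r\le n$ replications. Fix $f\in\mathcal F_\varepsilon$. Call a reading or table entry *bad* if it differs from the mean by more than $\eta/3$. Call a round bad if it contains a bad new reading, and let $\beta$ be the number of bad rounds.

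Consider a round that is not bad. If it casts a vote, then $|f-y|\le\eta$ on $Q(y)$. By Lemma 3 the loss of $S(y)$ is less than $\varepsilon$, so the vote is for $S_o$. If it casts no vote, it replaces a bad entry by one that is not bad.

There are at most $t$ bad entries initially, and each bad round creates at most one more. Hence at most $t+\beta$ rounds that are not bad cast no vote. So $S_o$ receives at least $J-t-2\beta$ votes, while all other sets together receive at most $\beta$. A false selection requires $\beta\ge(J-t)/3$.

Given the past, a round is bad with probability at most $p=2N_1\exp\{-r\eta^2/(18\sigma^2)\}$. For large $n$ we have $p<1$ and $J>t$. A union bound over the set of bad rounds then gives
$$PFS\le2^Jp^{(J-t)/3},$$
uniformly in $f$. Since $J=O(\sqrt n)$ and $Jr/n\to1/N_1$, the rate is at least $\eta^2/(54\sigma^2N_1)$. ∎

### Proof of Lemma 4

Let $P_j$ be the law of the experiment under $f_j$, let $S_j$ be the top-$m$ set of $f_j$, and let $n_x$ be the number of replications of $x$. The chain rule for relative entropy gives
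$$\mathrm{KL}(P_0\|P_j)=\sum_x\mathbb E_0[n_x]\frac{(f_j(x)-f_0(x))^2}{2\sigma^2},\qquad\text{so}\qquad\sum_{j=1}^K\frac{\mathrm{KL}(P_0\|P_j)}{\varepsilon_j^2}\le\frac{bn}{2\sigma^2}.$$
At least $K-1\ge K/2$ indices satisfy $P_0\{\hat S\ne S_j\}\ge1/2$. One of them has $\mathrm{KL}(P_0\|P_j)\le bn\varepsilon_j^2/(\sigma^2K)$. For this $j$, the data processing inequality applied to the event $\{\hat S\ne S_j\}$ gives
$$\mathrm{KL}(P_0\|P_j)\ge\tfrac12\log\frac1{P_j\{\hat S\ne S_j\}}-\log2 .$$
Rearranging proves the lemma. ∎

### Proof of Theorem 2

*Step 1: sets with many vertices.* We show that for $1\le a\le\lfloor s^d/2\rfloor+1$, the cube contains a lattice-convex set of exactly $a$ points whose hull has at least $ca^\gamma$ vertices. If $d=1$ or $a\le C$, the first $a$ points in lexicographic order suffice.

Otherwise put $r=\lfloor a^{1/d}/(8d)\rfloor\le s/(8d)$. Let $P$ be the convex hull of the lattice points in the ball of radius $r$ about $(r,\dots,r)$. It lies in the cube, contains at most $(2r+1)^d\le a$ lattice points, and has at least $ca^\gamma$ vertices by (F3).

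Each vertex uniquely minimizes some linear functional with no zero coefficient. By reflection symmetry, at least a fraction $2^{-d}$ of the vertices do so for a functional with positive coefficients. These remain vertices of the set of designs in $P+[0,\infty)^d$. That set is lattice-convex and has at least $(s-r)^d\ge\frac78s^d\ge a$ points.

As long as the set has more than $a$ points, its hull has a vertex outside $P$. Deleting that vertex preserves lattice-convexity and the vertices already counted. Repeating this leaves exactly $a$ points.

*Step 2: alternatives when $m+1>l/2$.* Write $m+1=\sum_ha_h$ with the integers $a_h$ as equal as possible, so that $a_h\le\lfloor m/l\rfloor+1\le\lfloor s^d/2\rfloor+1$. Choose $A_h\subset X_h$ of size $a_h$ by Step 1, with $A_h$ empty if $a_h=0$. Let $K$ be the total number of vertices of their hulls, so $K\ge2$. If $m+1\ge l$, then every $a_h\ge(1+m/l)/3$, and $K\ge cN$. Otherwise $K=m+1>l/2\ge N/4$.

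On $X_h$, put $f_0=M\operatorname{dist}(\cdot,\operatorname{conv}A_h)$, or $f_0=\varepsilon$ if $A_h$ is empty. For each vertex $v$ of $\operatorname{conv}A_h$, choose an affine function $\psi_v$ with $\psi_v(v)=\varepsilon$ and $\psi_v\le0$ on $A_h\setminus\{v\}$. Designs in $X_h\setminus A_h$ have positive distance from $\operatorname{conv}A_h$. So for large $M$ we have $f_0\ge\max\{\varepsilon,\psi_v\}$ at these designs, for all such $v$.

The function $f_v=f_0+\varepsilon\mathbf 1_{\{v\}}$ then equals $\max\{f_0,\psi_v\}$ on $X_h$. It belongs to $\mathcal F_\varepsilon$, and its top-$m$ set is $(\bigcup_hA_h)\setminus\{v\}$.

*Step 3: alternatives when $m+1\le l/2$.* Choose a design $v_h$ in each partition. On $X_h$, put $f_0(x)=2\varepsilon|x-v_h|$ if $h<m$, and $f_0(x)=\max\{\varepsilon,2\varepsilon|x-v_h|\}$ if $h\ge m$. For $j=m,\dots,l$, the function $f_0-\varepsilon\mathbf 1_{\{v_j\}}$ belongs to $\mathcal F_\varepsilon$ and has top-$m$ set $\{v_1,\dots,v_{m-1},v_j\}$. There are $K=l-m+1\ge l/2\ge N/4$ such functions.

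*Step 4: conclusion.* In both cases we have $K\ge\max\{2,cN\}$ members of $\mathcal F_\varepsilon$ with distinct top-$m$ sets. Each differs from $f_0$ by $\varepsilon$ at one design, and these designs are distinct. Lemma 4 with $b=1$ proves the first assertion.

Now suppose that at most $(K-1)/4$ distinct designs are ever simulated. Under $f_0$, at least $K-1$ alternatives have their top-$m$ set returned with probability at most $1/2$. For one of these, the modified design is simulated with probability at most $1/4$. On the event that it is not simulated, the laws under $f_0$ and under that alternative agree. The alternative therefore has $PFS\ge1/4$. ∎

### Proof of Lemma 5

The routine processes a set $Z$ as follows. If $Z$ is a single design, it reads that design. If $Z$ is not wide, it processes each slice.

If $Z$ is wide, the routine uses the coordinates of Lemma 1 for $\operatorname{conv}Z$. It reads a lattice net $Q\subset Z$ of the sphere of radius $1/2$ about $0$. Let $q$ maximize $y$ on $Q$, and put $u=q/|q|$. The routine discards all $x$ with $\langle u,x\rangle\ge3/4$ and processes the remaining lattice-convex set. At the end it returns the design $z$ with the smallest reading among those used in this call.

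*Accuracy.* Let $x$ be discarded in a cut. Then $|x-q|\le2d$ and
$$\langle q,x-q\rangle=|q|\,(\langle u,x\rangle-|q|)\ge(\tfrac12-\rho)(\tfrac14-\rho)\ge\tfrac1{10}.$$
Put $\theta=1/(40d^2)$ and $b=q-\theta(x-q)$. Then
$$|b|^2\le(\tfrac12+\rho)^2-\tfrac\theta5+4d^2\theta^2=(\tfrac12+\rho)^2-3\rho\le(\tfrac12-2\rho)^2 .$$
By (N), $b\in\operatorname{conv}Q$, so $f(b)\le y(q)+\eta$. Since $q=(b+\theta x)/(1+\theta)$,
$$\theta f(x)\ge(1+\theta)(y(q)-\eta)-(y(q)+\eta).$$
Hence $f(x)\ge y(q)-(80d^2+1)\eta\ge y(z)-\kappa\eta$. Every design that is never discarded is eventually read, so it satisfies the same bound.

*Number of readings.* Each cut removes all lattice points of $B(7u/8,1/8)$, a ball contained in $\operatorname{conv}Z$. Counting Voronoi cells, there are at least $\operatorname{vol}B(0,1/10)$ such points, whereas $|Z|\le\operatorname{vol}B(0,2d)$. So each cut removes at least a fraction $(20d)^{-d}$ of $Z$.

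Let $T_k$ be the largest number of readings for a set of dimension at most $k$ and size at most $t$. Then $T_0=1$ and $T_k\le C\log(2t)+(W+1)T_{k-1}$. Therefore $T_d\le C\log(2t)$. ∎

### Proof of Lemma 6

*Correctness.* By the properties of tests and of $\mathrm{EXT}$, every discarded design is high. In step 2, the designs $z_0,\dots,z_i$ survive the $i$-th discard. In an update, the vertices of $P'$ survive. So the vertices of each polytope are low designs of its cell.

Lattice-convexity gives $L\subset X$, and convexity of $f$ shows that all of $L$ is low. If an update changes no polytope, it leaves in each $Z$ only the lattice points of $P$. Thus, in the short case, every design outside $L$ has been discarded.

*Initialization.* Suppose that step 2 ends with all $h_i>0$. Then $z_0,\dots,z_k$ are affinely independent. For a remaining design $x$, write $x-z_0=\sum_ja_j(z_j-z_0)$.

The functional $u_i$ vanishes on $z_j-z_0$ for $j<i$. Its absolute value is $h_i$ on $z_i-z_0$, and at most $h_i$ on $x-z_0$ and on $z_j-z_0$ for $j>i$. Hence $|a_i|\le1+\sum_{j>i}|a_j|$, which gives $\sum_j|a_j|<2^k$.

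If the simplex is not wide, step 3 therefore creates at most $2^{k+1}W+1$ slices. Every restart lowers the dimension. So the initialization creates at most $Cl$ disjoint cells, in at most $C\log(2t)$ stages of at most $Cl$ tests each.

*Size of a stage.* An update is made only when $|L|<m$, and every polytope of positive dimension is wide. By Lemma 1 and concavity, the total number of facets is then at most $Cl^{1-\gamma}m^\gamma\le CN$. An update thus takes at most $C\log(2t)$ stages of at most $CN$ tests each.

*Number of updates.* For a full-dimensional polytope $P$ and a convex body $G$ in $\mathbb R^k$, consider the mixed volume
$$V_1(P,G)=\frac1k\sum_F\operatorname{area}(F)\max_{x\in G}\langle u_F,x\rangle ,$$
where $F$ runs over the facets of $P$ and $u_F$ is the outer unit normal. It satisfies $V_1(P,G)\le\operatorname{vol}G$ when $P\subset G$. It also satisfies Minkowski's inequality $V_1(P,G)\ge(\operatorname{vol}P)^{1-1/k}(\operatorname{vol}G)^{1/k}$ (Schneider, 2014).

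Suppose that updates $0,\dots,J$ are made. Fix a cell of dimension $k\ge1$. Let $P_j$ be its polytope just before update $j$, and let $v_j=\operatorname{vol}P_j$. Lemma 1 gives $v_j\le2m$.

For $j<J$, we have $P_{j+1}\subset P_J$, and all vertices of $P_J$ survived the discard in update $j$. So $P_{j+1}$ and $P_J$ have the same maximum in the direction of each facet normal of $P_j$. Consequently,
$$v_{j+1}\ge V_1(P_j,P_{j+1})=V_1(P_j,P_J)\ge v_j^{1-1/k}v_J^{1/k}.$$
The volumes are positive integer multiples of $1/k!$. Iterating the last inequality gives
$$\log(v_J/v_j)\le e^{-j/d}\log(2m\,d!),\qquad 0\le j\le J.$$
On the other hand, $P_j\ne P_J$ implies $v_J/v_j\ge1+1/(2m\,d!)$.

Hence there is a $j_0\le C\log(2m)$, the same for all cells, such that $P_j=P_J$ whenever $j_0\le j\le J$. If $J>j_0$, update $j_0$ would have changed no polytope and the routine would have stopped there. Thus $J\le j_0$. ∎

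### Proof of Theorem 3

At $\tau=-\infty$ every test fails, so $\mathrm{LEVEL}$ is short. At $\tau=+\infty$ every test passes and nothing is discarded, so it is full because $t>m$. The algorithm therefore maintains $\tau_-<\tau_+$, with $\mathrm{LEVEL}(\tau_-)$ short and $\mathrm{LEVEL}(\tau_+)$ full. No monotonicity of the reports is needed.

After each update, no element of $V$ lies in $(\tau_-,\tau_+)$. So the tests of that stage have the same outcomes for all $\tau\in[\tau_-,\tau_+)$. The interval only shrinks. By induction on the stages, the completed master run equals $\mathrm{LEVEL}(\tau)$ for every $\tau$ in the final interval $[\tau_-,\tau_+)$. In particular, it is short.

*Number of designs.* Since $|V|\le t$, each stage of the master run causes at most $\log_2(2t)$ complete runs of $\mathrm{LEVEL}$. By Lemma 6, there are at most $C\log(2m)\log^2(2t)$ runs in all. By Lemmas 5 and 6, each reads at most $CN\log(2m)\log^2(2t)$ designs. So at most $D$ designs are read, and the budget is respected.

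*Accuracy.* Let $\xi$ be the largest value of $|y-f|$ at a design that is read. Apply Lemma 6 to $g$ with $\eta=\xi+\zeta$. For every real $\tau$ in the final interval, we have $g>\tau-\kappa\eta$ on the nonempty set $X\setminus L_-$. Hence $\tau_+$ is finite, and
$$g\ge\tau_+-\kappa\eta\ \text{ on }X\setminus L_-,\qquad g\le\tau_++\eta\ \text{ on }L_-\cup L_+ .$$
Since $|L_-|<m\le|L_+|$, the set $\hat S$ exists, and
$$\operatorname{loss}_f(\hat S)\le(\kappa+1)(\xi+\zeta)+2\zeta\le84d^2(\xi+\zeta).$$

Each newly read design is chosen from earlier readings and receives $\lfloor n/D\rfloor\ge n/(2D)$ fresh replications. A conditional sub-Gaussian bound and a union bound over at most $D$ readings give
$$P\{\xi\ge a\}\le2D\exp\{-na^2/(4D\sigma^2)\}.$$
Take $a=\varepsilon/(84d^2)$. The bound on $PFS$ is the case $\zeta=0$, $\varepsilon=\Delta(f)$. ∎

### Proof of Theorem 4

Let $w$ be the largest positive integer such that $K=(w+1)^{d-1}$ satisfies $2^K\le s-1$. For $s\ge C$ it exists, and $w\ge c(\log t)^{1/(d-1)}$. List $\{0,\dots,w\}^{d-1}$ in lexicographic order as $v_1,\dots,v_K$. Put
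$$p_j=(2^j,v_j)\in X,\qquad R_j=\operatorname{conv}\{p_1,\dots,p_j\}.$$

For $x\in R_j$, let $\phi_j(x)$ be the largest weight on $p_j$ in a representation of $x$ as a convex combination of $p_1,\dots,p_j$. This function is concave and piecewise affine, so it extends to a finite concave function on $\mathbb R^d$. Writing $x_1$ for the first coordinate, we have
$$0\le\phi_j(x)\le x_1/2^j\le1\quad\text{on }R_j.\tag{3}$$

Let $x=(x_1,v)$ be a lattice point of $R_j$ other than $p_j$. Since $v_j\notin\operatorname{conv}\{v_1,\dots,v_{j-1}\}$, we must have $v\ne v_j$. Then $1\le\|v-v_j\|_\infty\le(1-\phi_j(x))w$, that is,
$$\phi_j(x)\le1-1/w.\tag{4}$$

For $j=1,\dots,K$ in turn, define
$$G_j=\sum_{i<j}M_i\operatorname{dist}(\cdot,R_i)^2,\qquad H_j=1+2w\max_XG_j,$$
and then choose $M_j>0$ so large that
$$M_j\operatorname{dist}(x,R_j)^2\ge H_j\max\{1,|\phi_j(x)|\}\quad\text{for all }x\in X\setminus R_j.$$
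Put $f_0=\sum_{i=1}^KM_i\operatorname{dist}(\cdot,R_i)^2$, which equals $G_j$ on $R_j$. Define $f_j=f_0-H_j\phi_j$ on $X\cap R_j$, and $f_j=f_0$ on the rest of $X$.

*Convexity.* For $x\in X\setminus R_j$, let $\psi_x$ be the affine function tangent to $f_0$ at $x$. The tangent to $\operatorname{dist}(\cdot,R_j)^2$ at $x$ is at most $-\operatorname{dist}(x,R_j)^2$ on $R_j$. Hence $\psi_x\le f_0-H_j$ on $R_j$. The choice of $M_j$ also gives $G_j-H_j\phi_j\le f_0$ on $X\setminus R_j$. Therefore $f_j$ agrees on $X$ with the convex function
$$\max\Big\{G_j-H_j\phi_j,\ \max_{x\in X\setminus R_j}\psi_x\Big\}.$$

*Gaps.* We have $f_j(p_j)\le H_j/(2w)-H_j$. By (4), every other design has $f_j\ge-(1-1/w)H_j$. So $p_j$ is the best design under $f_j$, and $\Delta(f_j)\ge\varepsilon_j:=H_j/(2w)$.

*Information.* By (3), every design $x$ satisfies
$$\sum_{j=1}^K\frac{(f_j(x)-f_0(x))^2}{\varepsilon_j^2}\le4w^2\sum_{j:\,2^j\ge x_1}\Big(\frac{x_1}{2^j}\Big)^2\le6w^2 .$$
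By Lemma 4, for every $n$ there is a $j$ such that, under $f_j$,
$$PFS\ge\tfrac14\exp\{-12n\Delta(f_j)^2/(\sigma^2w^{d-3})\}.$$
The finite family $f_1,\dots,f_K$ does not depend on $n$, so one index $j$ works for infinitely many $n$. Taking $f=f_j$ proves the theorem. ∎
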